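\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}
\usepackage{mathptmx}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Exp}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\SL}{\mathsf{SL}}
\newcommand{\PSL}{\mathsf{PSL}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\opnorm}[1]{\left\| #1 \right\|_{\rm op}}

\title{Quasirandom Groups That Resist Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that for every $t$ there are arbitrarily large finite groups $G$ whose nontrivial irreducible representations all have dimension at least $|G|^\eps$, where $\eps=2^{-O(t)}$, and yet one of these representations, averaged over $t$ uniformly random elements, has operator norm $1$ with probability tending to $1$. The norm is still $1$ for a suitable $t$-wise independent sample of more than $|G|^\eps$ elements. Conversely, using the classification of finite simple groups, we show that $O(\log 1/\eps)$ independent random elements bring the expected norm below $1/2$ in any given nontrivial irreducible representation of any group with this dimension bound, provided that $|G|$ is large in terms of $\eps$. Thus, for large $\eps$-quasirandom groups, the universal number of elements conjectured by Wigderson must be replaced by $\Theta(\log 1/\eps)$.
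\end{abstract}

\section{Introduction}

In some families of finite groups, a bounded number of random elements already generate an expander. Bourgain and Gamburd~\cite{BG08} proved this for $\SL_2(\F_p)$, and Breuillard, Green, Guralnick and Tao~\cite{BGGT15} proved it for the simple groups of Lie type of bounded rank. Each such family has constants $t$ and $\delta>0$ for which
\begin{equation}
\label{eq:norm}
\Exp_{g_1,\ldots,g_t} \opnorm{\frac1t \sum_{i=1}^t \rho(g_i)} \le 1-\delta
\end{equation}
for every nontrivial irreducible representation (irrep) $\rho$, the $g_i$ being independent and uniform.

Wigderson conjectured that one pair $(t,\delta)$ serves for all finite groups. Moore and Russell~\cite{MR10} refuted this with the direct powers $G=K^n$, where $\Omega(\log\log|G|)$ elements are needed; see also the expanded version with Lovett~\cite{LMR15}. Zhao~\cite{Zhao17} then showed that the affine group of $\F_p$ resists even deliberately chosen elements. These counterexamples all possess very small representations. Let $\dmin$ be the least dimension of a nontrivial irrep. The affine group has $\dmin=1$, and the arguments for $K^n$ need $n\ge|K|^t$, which forces $\dmin\le(\log_2|G|)^{1/(2t)}$ however $K$ is chosen.

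The positive results, in contrast, depend on $\dmin$ being polynomially large. Call $G$ \emph{$\eps$-quasirandom} if $\dmin\ge|G|^\eps$; the notion goes back to Gowers~\cite{Gow08}. Sabatini~\cite{Sab26} recently proved that in any such group $1+\lfloor1/\eps\rfloor$ random elements give an expander with high probability, with a spectral gap depending on $\eps$. The linear dependence on $1/\eps$ is needed just to generate the group, but~\eqref{eq:norm} does not ask for generation. One might therefore hope that quasirandomness restores the conjecture. Are there universal $t$ and $\delta$ such that, for each $\eps>0$, inequality~\eqref{eq:norm} holds in all sufficiently large $\eps$-quasirandom groups?

We show that there are not. For any fixed $0<\delta<1$, the number of elements required in large $\eps$-quasirandom groups is $\Theta(\log1/\eps)$ in the worst case. The lower bound is Theorem~\ref{thm:main} and the upper bound is Theorem~\ref{thm:upper}. Our examples also show that if the sample is only assumed to be $k$-wise independent, for any constant $k$, then the $\log\log|G|$ lower bound of Moore and Russell rises to $|G|^{c}$, with $c=2^{-O(k)}$.

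The construction starts from another description of $K^n$. When $K=\SL_2(\F_q)$, this group is $\SL_2$ over the ring $\F_q^n$, and the argument of~\cite{MR10} exploits the fact that a few random elements of that ring generate a small subring. This requires $n$ to exceed $q$, which is what destroys quasirandomness. We replace $\F_q^n$ by a local $\F_q$-algebra of fixed odd characteristic $p$, in which every $p$th power is a scalar. Subrings with few generators then have bounded dimension, so we can hold the dimension of the algebra fixed and let $q$ grow.

To pass from small subrings to fixed vectors we use the second moment bound of Moore and Russell. For a subgroup $H$ of $G$, let $X_H$ be the dimension of the space of $H$-fixed vectors of $\rho$, divided by the dimension of $\rho$. They prove~\cite[inequality~(3)]{MR10} that if $\rho$ is drawn from the Plancherel measure, then
\begin{equation}
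\label{eq:mr}
\Pr_\rho[X_H=0]\le|H|\sum_{\substack{h\in H\\ h\ne1}}\frac1{|h^G|}\,,
\end{equation}
where $h^G$ is the conjugacy class of $h$. When $X_H>0$, every average of $\rho$ over elements of $H$ has norm $1$.

For the upper bound, we extend Gluck's character estimate from quasisimple groups to large $\eps$-quasirandom ones. The extension shows that only a polynomially small fraction of the singular values of $\sum_i\rho(g_i)$ are large. Schur orthogonality then lets us nearly square this fraction, repeatedly, until none are left.

\paragraph{Notation; conventions on constants} All representations are unitary. An irrep $\rho$ has dimension $d_\rho$, character $\chi_\rho$, and Plancherel measure $d_\rho^2/|G|$. We write $Z(Q)$ for the center of a group $Q$, and $C_Q(\cdot)$ for a centralizer in $Q$. For a Hermitian matrix $X$, we let $\tau(X)$ be its trace divided by its dimension, and $\nu_X(y)$ the fraction of its eigenvalues that exceed $y$. The constants in $O$, $\Omega$ and $\Theta$ are absolute unless we say otherwise.

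\section{Subrings and conjugacy classes}
\label{sec:ring}

\paragraph{The ring} Let $q\ge7$ be a power of an odd prime $p$, and let
\[
R_n=\F_q[x_1,\ldots,x_n]/(x_1^p,\ldots,x_n^p)\,.
\]
This is a local ring of dimension $p^n$ over $\F_q$, with nilpotent maximal ideal $J=(x_1,\ldots,x_n)$. Since the $p$th power map is additive, $y^p=0$ for all $y\in J$.

Suppose that $y_1,\ldots,y_m\in J$ are linearly independent in the $n$-dimensional space $J/J^2$, and extend them to elements $y_1,\ldots,y_n$ giving a basis of that space. As $y_i^p=0$, the substitution $x_i\mapsto y_i$ defines an $\F_q$-algebra endomorphism of $R_n$. The monomials of degree $j$ in the $y_i$ span $J^j/J^{j+1}$, so this endomorphism is onto, and hence is an automorphism. Consequently the subring
\[
R'=\F_q[y_1,\ldots,y_m]
\]
is isomorphic to $R_m$, and $R_n$ is a free $R'$-module of rank $p^{n-m}$. In particular,
\begin{equation}
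\label{eq:ideal}
|cR_n|=|cR'|^{p^{n-m}}\ge q^{p^{n-m}}\qquad\text{for every nonzero $c\in R'$.}
\end{equation}
The dimension of the ideal $cR_n$ plays the role that the size of the support plays in~\cite{MR10}.

\paragraph{The group} Reducing modulo $J$, we see that each element of $\SL_2(R_n)$ can be written in exactly one way as
\begin{equation}
\label{eq:param}
s\cdot u(a,b,c)\,,\qquad\text{where}\quad s\in\SL_2(\F_q)\,,\quad a,b,c\in J\,,\quad
u(a,b,c)=\begin{pmatrix}1+a&b\\ c&(1+bc)(1+a)^{-1}\end{pmatrix}.
\end{equation}
Because $(1+a)^{-1}=(1+a)^{p-1}$, the entries of this element lie in $\F_q[a,b,c]$. Counting parameters gives $|\SL_2(R_n)|\le q^{3p^n}$. If $a^2=1$ in $R_n$ then $a=\pm1$, since one of $a-1$ and $a+1$ is a unit. So the only scalar matrices in $\SL_2(R_n)$ are $\pm1$, and we put
\[
G=\PSL_2(R_n)=\SL_2(R_n)/\{\pm1\}\,.
\]

\paragraph{The conjugacy classes} Let $h=\left(\begin{smallmatrix}a&b\\ c&d\end{smallmatrix}\right)\in\SL_2(R')$ be different from $\pm1$. It is not scalar, so one of $b$, $c$ and $d-a$ is nonzero. For $z\in R_n$ we have
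\[
\begin{pmatrix}1&z\\0&1\end{pmatrix}h\begin{pmatrix}1&-z\\0&1\end{pmatrix}
=\begin{pmatrix}a+zc&b+z(d-a)-z^2c\\ c&d-zc\end{pmatrix}.
\]
If $c\ne0$, the upper left entry takes at least $q^{p^{n-m}}$ values as $z$ varies, by~\eqref{eq:ideal}. If $c=0$ and $d\ne a$, the upper right entry does. The case $b\ne0$ reduces to the first by transposition. Hence each nonidentity element of $\PSL_2(R')$ has at least $q^{p^{n-m}}/2$ conjugates in $G$. Since $|\PSL_2(R')|\le q^{3p^m}/2$, inequality~\eqref{eq:mr} yields
\begin{equation}
\label{eq:restriction}
\Pr_\rho[X_H=0]\le q^{6p^m-p^{n-m}}\qquad\text{for every subgroup $H$ of $\PSL_2(R')$.}
\end{equation}

\section{Groups of the form $G=\PSL_2(R_n)$ and the main theorem}

We now fix $n$ in terms of the amount of independence in the sample, leaving $q$ free.

\begin{theorem}
\label{thm:main}
Let $k\ge1$, let $n=6k+2$, and let $q\ge7$ be a power of an odd prime $p$. Then $G=\PSL_2(R_n)$ is $\eps$-quasirandom for $\eps=1/(6p^n)$, and the following hold.
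\begin{enumerate}
\item[(a)] Let $t=k$, let $g_1,\ldots,g_t$ be independent uniform elements of $G$, and let $H=\langle g_1,\ldots,g_t\rangle$. If $\rho$ is drawn independently from the Plancherel measure, then
\[
\Pr_{\rho,\{g_i\}}[X_H=0]\le2q^{-(3k+2)}\,.
\]
Every irrep $\rho$ outside a set of Plancherel measure at most $2q^{-(3k+1)}$, and in particular some nontrivial irrep, satisfies
\[
\Pr_{\{g_i\}}\left[\opnorm{\frac1t\sum_{i=1}^t\rho(g_i)}<1\right]\le\frac1q\,.
\]
\item[(b)] For $t=q\ge|G|^{2\eps}$, there is a $k$-wise independent sequence $g_1,\ldots,g_t$ of uniform elements of $G$ for which both conclusions of (a) hold.
\end{enumerate}
\end{theorem}

Take $p=3$ and let $q\to\infty$. Then $\eps=2^{-O(k)}$ stays fixed, while the expected norm in~\eqref{eq:norm} tends to $1$. Thus $\eps$-quasirandom groups of arbitrarily large order can require $\Omega(\log1/\eps)$ random elements.

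For constant $k$, part (b) is best possible apart from the value of the exponent. Indeed, for pairwise independent uniform $g_i$ and a nontrivial irrep $\rho$, the expected squared Frobenius norm of the average is $d_\rho/t$, so $O(|G|^{1/2})$ elements always bring the expected operator norm below $1/2$. We may also let $k$ grow. With $p=3$ and $\log_3q=3^{6k+3}$ we have $\log|G|\le(\log q)^2$, and so a sample of $\exp(\sqrt{\log|G|})$ elements can have norm $1$ with high probability even though it is $\Omega(\log\log|G|)$-wise independent. With full independence, by the Alon--Roichman theorem~\cite{AR94}, $O(\log|G|)$ elements handle all irreps at once.

We note that $\eps$ is bounded away from zero only when the characteristic is bounded. We do not know whether there are similar examples over large prime fields.

Only the quasirandomness of $G$ remains to be prepared. For truncated polynomial rings in one variable it is noted in~\cite[Example~2.14]{Sab26}.

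\begin{lemma}
\label{lem:dmin}
Let $q\ge7$ be an odd prime power and let $R$ be a finite commutative local $\F_q$-algebra. Then every nontrivial irrep of $\SL_2(R)$ has dimension at least $(q-1)/2\ge\sqrt q$.
\end{lemma}
\begin{proof}
Suppose that the kernel of an irrep contains $\SL_2(\F_q)$. Choose $\mu\in\F_q^\times$ with $\mu^2\ne1$. For each $z\in R$, the kernel contains the commutator of $\left(\begin{smallmatrix}\mu&0\\0&\mu^{-1}\end{smallmatrix}\right)$ with $\left(\begin{smallmatrix}1&z\\0&1\end{smallmatrix}\right)$, which is $\left(\begin{smallmatrix}1&(\mu^2-1)z\\0&1\end{smallmatrix}\right)$. So it contains all upper elementary matrices, and likewise all lower ones. Over a local ring these generate $\SL_2(R)$. A nontrivial irrep therefore has a nontrivial constituent on $\SL_2(\F_q)$, and by the classical character table of that group the constituent has dimension at least $(q-1)/2$.
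\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $|G|\le q^{3p^n}$, we have $q\ge|G|^{2\eps}$, and Lemma~\ref{lem:dmin} gives $\dmin\ge|G|^\eps$.

Put $m=3k$, so that $n=2m+2$. Choose $y_1,\ldots,y_m\in J$ independently and uniformly, and group them into triples $v_1,\ldots,v_k\in J^3$. Independently, choose $t$ independent uniform elements $s_1,\ldots,s_t$ of $\SL_2(\F_q)$. For (a), let $g_i$ be the image in $G$ of $s_i\,u(v_i)$. By~\eqref{eq:param} these elements are independent and uniform. For (b), list the elements of $\F_q$ as $\alpha_1,\ldots,\alpha_q$ and let $g_i$ be the image of
\[
s_i\,u\bigl(v_1+\alpha_iv_2+\cdots+\alpha_i^{k-1}v_k\bigr)\,.
\]
This is the usual polynomial construction~\cite{Jof74}. Vandermonde matrices are invertible, so any $k$ or fewer of the arguments of $u$ are independent and uniform in $J^3$, and the corresponding $g_i$ are independent and uniform in $G$.

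In both cases all the matrices have entries in $R'=\F_q[y_1,\ldots,y_m]$. The $y_i$ are linearly dependent modulo $J^2$ with probability at most $\sum_{i=0}^{m-1}q^{i-n}\le q^{-(m+2)}$. When they are linearly independent, \eqref{eq:restriction} applies, with $p^{n-m}=p^{m+2}\ge9p^m$. Hence
\[
\Pr_{\rho,\{g_i\}}[X_H=0]\le q^{-(m+2)}+q^{-3p^m}\le2q^{-(3k+2)}\,.
\]
By Markov's inequality, the irreps with $\Pr_{\{g_i\}}[X_H=0]>1/q$ have Plancherel measure at most $2q^{-(3k+1)}$. The trivial irrep has measure $1/|G|$, so the remaining irreps include a nontrivial one. Finally, the norm can be less than $1$ only if $X_H=0$.
\end{proof}

Unlike in Zhao's examples, well chosen elements do succeed in almost all of these irreps. Let $z=\prod_ix_i^{p-1}$, so that $zR_n=\F_qz$ and $z^2=0$. By Lemma~\ref{lem:dmin}, the subgroup $G_0=\PSL_2(\F_q[z])$ is $1/12$-quasirandom. For large $q$ it therefore has $13$ generators with an absolute spectral gap~\cite[Theorem~1.2]{Sab26}. It also contains the normal subgroup of $G$ formed by the $q^3$ matrices congruent to $1$ modulo $z$. An irrep of $G$ that is nontrivial on this normal subgroup has no $G_0$-fixed vector, and such irreps have Plancherel measure $1-q^{-3}$. In all of them, the average over the $13$ generators and the identity has norm bounded away from $1$.

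\section{Fixed points and character ratios}
\label{sec:characters}

We turn to the upper bound. From here on $0<\eps\le1/2$ is fixed, $G$ is any $\eps$-quasirandom group whose order is sufficiently large in terms of $\eps$, and $D=|G|^\eps$. In particular $|G|<2^D$. Every quotient of $G$ is perfect. Its proper subgroups have index greater than $D$, because a subgroup of index $j>1$ gives rise to a nontrivial irrep of dimension less than $j$.

Our aim in this section is to bound $|\chi_\rho(g)|/d_\rho$ when $g$ lies in no proper normal subgroup. We descend through minimal normal subgroups, as Sabatini~\cite{Sab26} does for spectral gaps. The structural facts that we need are close to a theorem of Barbieri and Sabatini, quoted in~\cite[Theorem~2.3]{Sab26}.

\paragraph{The simple quotients} The group $G$ maps onto the product of its quotients by maximal normal subgroups, since these quotients are nonabelian simple groups. Each has order greater than $D$, so there are at most $1/\eps$ maximal normal subgroups.

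Let $S$ be one of these quotients. It is large, and has no proper subgroup of index at most $|S|^\eps$, so it is neither sporadic nor alternating. By the classification it is of Lie type, say of rank $r$ over $\F_q$. Such a group has order $q^{\Theta(r^2)}$ and a proper parabolic subgroup of index $q^{O(r)}$. Together with $|S|\ge|G|^\eps$, this gives
\begin{equation}
\label{eq:rank}
r=O(1/\eps)\qquad\text{and}\qquad\log q=\Omega(\eps^3\log|G|)\,.
\end{equation}

We use Gluck's theorem~\cite{Glu93,Glu95} in the following weak form. There are absolute constants $c_0>0$ and $q_0$ such that, if $E$ is quasisimple and $E/Z(E)$ is of Lie type over $\F_q$ with $q\ge q_0$, then $|\psi(e)|\le q^{-c_0}\psi(1)$ for all nontrivial irreducible characters $\psi$ of $E$ and all $e\in E\setminus Z(E)$. Let $\gamma$ be the largest such ratio $|\psi(e)|/\psi(1)$ over all quasisimple $E$ for which $E/Z(E)$ is a quotient of $G$. By~\eqref{eq:rank}, we have $\gamma\le|G|^{-\Omega(\eps^3)}$.

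Now let $Q$ be a quotient of $G$, and let $B$ be a nonabelian minimal normal subgroup of $Q$. Then $B$ is a product of $j$ simple groups, permuted transitively by $Q$. If $j>1$ then $j>D$, contradicting $|G|<2^D$. So $B$ is simple. The perfect group $Q/BC_Q(B)$ embeds in the outer automorphism group of $B$, which is solvable by the classification, and so it is trivial. Therefore
\begin{equation}
\label{eq:split}
Q=B\times C_Q(B)\,,\qquad\text{and $B$ is a simple quotient of $G$.}
\end{equation}

\paragraph{The fixed points} Fix $g\in G$ lying in no proper normal subgroup. Its image in any nontrivial quotient $Q$ has the same property, and we denote that image by $g$ too. Let $f(Q)$ be the largest fraction of points that $g$ fixes in a transitive action of $Q$ on more than one point.

If $B$ is a noncentral abelian minimal normal subgroup of $Q$, then $B\cap Z(Q)=1$. So $Q/B$ acts by conjugation on $B\setminus\{1\}$ with no orbit of size one, and hence
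\begin{equation}
\label{eq:centralizer}
|B|>D\qquad\text{and}\qquad\frac{|C_B(g)|}{|B|}\le\frac1D+f(Q/B)\,.
\end{equation}

We claim that every nontrivial quotient $Q$ of $G$ satisfies
\begin{equation}
\label{eq:fpr}
f(Q)\le\gamma+\frac{\log_D|Q|}{D}\,,
\end{equation}
and we prove this by induction on $|Q|$. Note that $\log_D|Q|\ge1$. Passing to a system of blocks cannot decrease the fraction of fixed points, so we may assume that the action is primitive. By induction we may assume that it is faithful. A minimal normal subgroup $B$ of $Q$ is then transitive.

If $B$ is nonabelian, use~\eqref{eq:split} to write $g=(b,c)$, where necessarily $b\ne1$. The permutation character has the form $1+\sum_i\psi_i\otimes\phi_i$, where the $\psi_i$ are irreducible characters of $B$, all nontrivial because $B$ is transitive. So $g$ fixes at most a fraction $1/D+\gamma$ of the points.

If $B$ is abelian, it acts regularly and is its own centralizer, so it is not central in the perfect group $Q$. If $g$ fixes a point $\omega$, then for $b\in B$ it fixes $b\omega$ exactly when it commutes with $b$. So $g$ fixes at most a fraction $|C_B(g)|/|B|$ of the points. Now~\eqref{eq:fpr} follows from~\eqref{eq:centralizer} and induction, as $\log_D|Q/B|\le\log_D|Q|-1$.

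It follows that $f(Q)$, and also the ratio $|C_B(g)|/|B|$ in~\eqref{eq:centralizer}, are always at most
\[
\beta=\gamma+\frac1{\eps D}\le|G|^{-\Omega(\eps^3)}\,.
\]

\paragraph{The characters} Let $\rho$ be a nontrivial irrep of $G$, regarded as a faithful irrep of a quotient $Q$. If $\rho$ is induced from a proper subgroup, then only the cosets fixed by $g$ contribute to the trace, and $|\chi_\rho(g)|/d_\rho\le f(Q)\le\beta$.

Otherwise, by Clifford's theorem, the restriction of $\rho$ to each normal subgroup is isotypic. Every abelian normal subgroup then acts by scalars, and so lies in $Z=Z(Q)$. Let $B=N/Z$ be a minimal normal subgroup of $Q/Z$. It is not central in $Q/Z$, by Gr\"un's lemma that a perfect group modulo its center has trivial center.

Suppose that $B$ is nonabelian, and write $Q/Z=B\times(C/Z)$ by~\eqref{eq:split}. The group $E=[N,N]$ is quasisimple, with $Z(E)=E\cap Z$ and $E/Z(E)\cong B$, and we have $Q=EC$. For $c\in C$, the map $e\mapsto[e,c]$ is a homomorphism from the perfect group $E$ to $Z$, so $E$ and $C$ commute. Thus $\rho(ec)=\rho_1(e)\otimes\rho_2(c)$ for irreps $\rho_1$ of $E$ and $\rho_2$ of $C$, and $\rho_1$ is nontrivial because $\rho$ is faithful. Write $g=ec$. Since $g$ is not in the proper normal subgroup $C$, we have $e\notin Z(E)$. Hence $|\chi_\rho(g)|/d_\rho\le\gamma$.

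Suppose that $B$ is abelian. The abelian normal subgroup $Z(N)$ equals $Z$. So each $x\in N\setminus Z$ is conjugate in $N$ to $zx$ for some $z\in Z\setminus\{1\}$, and as $\rho(z)$ is a scalar other than $1$, we get $\chi_\rho(x)=0$. Elements of $N$ in distinct cosets of $Z$ are therefore sent by $\rho$ to orthonormal matrices, for the inner product $\tr(U^\dagger V)/d_\rho$. As $y$ ranges over $N$, the commutator $x=ygy^{-1}g^{-1}$ meets exactly $|B|/|C_B(g)|$ of these cosets. For each such $x$, the inner product of $\rho(x^{-1})$ with $\rho(g)$ is $\chi_\rho(xg)/d_\rho=\chi_\rho(g)/d_\rho$. Bessel's inequality gives
\[
\frac{|\chi_\rho(g)|^2}{d_\rho^2}\le\frac{|C_B(g)|}{|B|}\le\beta\,.
\]

In every case the ratio is at most $\sqrt\beta$. Thus there is an absolute constant $c_1>0$ such that
\begin{equation}
\label{eq:character}
\frac{|\chi_\rho(g)|}{d_\rho}\le|G|^{-c_1\eps^3}
\end{equation}
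for every nontrivial irrep $\rho$ and every $g$ that lies in no proper normal subgroup of $G$.

\section{Arbitrary quasirandom groups and the matching upper bound}

We can now show that the dependence on $\eps$ in Theorem~\ref{thm:main}(a) has the right order.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ with the following property. Fix $0<\eps\le1/2$ and $t\ge2$. Let $\rho$ be a nontrivial irrep of an $\eps$-quasirandom group $G$, and let $g_1,\ldots,g_t$ be independent uniform elements of $G$. Then
\[
\Pr_{\{g_i\}}\left[\opnorm{\frac1t\sum_{i=1}^t\rho(g_i)}>C\sqrt{\frac{\log(t/\eps)}{t}}\,\right]=o(1)
\]
as $|G|\to\infty$, uniformly in $G$ and $\rho$.
\end{theorem}

The bound $C\sqrt{\log(t/\eps)/t}$ falls below any given positive constant once $t$ is a large enough multiple of $\log1/\eps$. On the other hand, Theorem~\ref{thm:main} with $p=3$ rules out every $t$ with $6\cdot3^{6t+2}\le1/\eps$. This answers the question of the introduction.

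\begin{corollary}
Fix $0<\delta<1$. Let $t(\eps)$ be the least $t$ such that~\eqref{eq:norm} holds for every nontrivial irrep of every sufficiently large $\eps$-quasirandom group. Then $t(\eps)=\Theta(\log1/\eps)$ as $\eps\to0$, with implied constants depending only on $\delta$.
\end{corollary}

So a single irrep needs exponentially fewer elements than the $\Theta(1/\eps)$ that the whole Cayley graph can require~\cite{Sab26}, and the resulting gap is independent of $\eps$. We have not determined the leading constant in $t(\eps)$, nor the best rate of decay in $t$ in Theorem~\ref{thm:upper}.

The proof uses two lemmas about the Hermitian matrices
\[
Y_i=\begin{pmatrix}0&\rho(g_i)\\ \rho(g_i)^\dagger&0\end{pmatrix},\qquad T_j=Y_1+\cdots+Y_j\,,\qquad T_0=0\,.
\]
These have dimension $2d_\rho$, and the largest eigenvalue of $T_t$ is $\opnorm{\sum_i\rho(g_i)}$.

The first lemma is the familiar trace argument for graphs of large girth. It relies on a theorem of Gamburd, Hoory, Shahshahani, Shalev and Vir\'ag~\cite[Theorem~4]{GHSSV09}: if $S$ is a simple group of fixed Lie type and rank over $\F_q$, then with probability tending to $1$ as $q\to\infty$, the shortest nontrivial relation among $t$ random elements of $S$ has length at least $(1/\Delta-o(1))\log_{2t-1}|S|$. Here $\Delta$ is the dimension of the underlying algebraic group. We need only that this length is $\Omega(\log q/\log t)$.

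\begin{lemma}
\label{lem:bulk}
There is an absolute constant $c_2>0$ for which the following holds in the setting of Theorem~\ref{thm:upper}. Let $\ell=\lfloor c_2\eps^3\log|G|/\log t\rfloor$. With probability $1-o(1)$, we have $\nu_{T_j}(4\sqrt t)\le2^{-\ell}$ for all $j\le t$.
\end{lemma}
\begin{proof}
We may assume $\ell\ge1$. Apply the girth theorem to each of the at most $1/\eps$ simple quotients of $G$. By~\eqref{eq:rank}, only finitely many types and ranks occur. If $c_2$ is small enough, \eqref{eq:rank} also shows that, with probability $1-o(1)$, no nontrivial reduced word $w$ of length at most $2\ell$ in the $g_i$ lies in a maximal normal subgroup. Assume this event. Taking $c_2\le c_1$, inequality~\eqref{eq:character} gives $|\chi_\rho(w)|/d_\rho\le t^{-\ell}$ for all such $w$.

Now expand
\[
\tau\bigl(T_j^{2\ell}\bigr)=\frac1{d_\rho}\sum_{i_1,\ldots,i_{2\ell}\le j}\chi_\rho\bigl(g_{i_1}g_{i_2}^{-1}\cdots g_{i_{2\ell-1}}g_{i_{2\ell}}^{-1}\bigr)\,.
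\]
A word that cancels completely in the free group is specified by a noncrossing pairing of its $2\ell$ positions and an index for each pair. So there are at most $(4t)^\ell$ such words. The other words contribute at most $t^{2\ell}t^{-\ell}$ in total. Thus $\tau(T_j^{2\ell})\le2(4t)^\ell$, and $\nu_{T_j}(4\sqrt t)\le2(4t)^\ell/(16t)^\ell\le2^{-\ell}$.
\end{proof}

The second lemma holds for any irrep of any finite group. It says that when a fresh $Y_i$ is added, the fraction of eigenvalues that cross a slowly moving threshold is controlled by the \emph{square} of the fraction lying above a lower threshold.

\begin{lemma}
\label{lem:step}
Let $X$ be a fixed Hermitian matrix of dimension $2d_\rho$, let $Y$ be distributed as $Y_1$, let $y$ be real, and let $\lambda>0$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $X$ with eigenvalue greater than $y-\lambda$. Then
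\[
\nu_{X+Y}(y+2/\lambda)\le\nu_X(y)+\lambda^2\,\tau\bigl((PYP)^2\bigr)
\qquad\text{and}\qquad
\Exp\tau\bigl((PYP)^2\bigr)\le2\,\nu_X(y-\lambda)^2\,.
\]
\end{lemma}
\begin{proof}
Let $W$ be the subspace orthogonal to the eigenvectors of $X$ with eigenvalue greater than $y$, and to the eigenvectors of $PYP$ with eigenvalue greater than $1/\lambda$. Its codimension, divided by $2d_\rho$, is at most $\nu_X(y)+\lambda^2\tau((PYP)^2)$. Let $v\in W$ be a unit vector and put $s=\|(1-P)v\|$. Then $\langle v,Xv\rangle\le y-\lambda s^2$. Since $Y=PYP+(1-P)Y+PY(1-P)$ and $\opnorm{Y}=1$, we also have $\langle v,Yv\rangle\le1/\lambda+2s$. Therefore
\[
\langle v,(X+Y)v\rangle\le y+1/\lambda+2s-\lambda s^2\le y+2/\lambda\,,
\]
and the min-max principle gives the first inequality.

For the second, let $v=(v_1,v_2)$ and $w=(w_1,w_2)$ be unit vectors, split according to the blocks of $Y$. Schur orthogonality gives $\Exp_g|\langle v_1,\rho(g)w_2\rangle|^2=\|v_1\|^2\|w_2\|^2/d_\rho$, and similarly for the other block. By the triangle and Cauchy--Schwarz inequalities,
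\[
\Exp|\langle v,Yw\rangle|^2\le\frac{\bigl(\|v_1\|\|w_2\|+\|v_2\|\|w_1\|\bigr)^2}{d_\rho}\le\frac1{d_\rho}\,.
\]
Sum this over $v$ and $w$ in an orthonormal basis of the range of $P$, which has $2d_\rho\,\nu_X(y-\lambda)$ elements, and divide by $2d_\rho$.
\end{proof}

We combine the lemmas by a layered induction, modeled on the one that Azar, Broder, Karlin and Upfal~\cite{ABKU99} introduced for balanced allocations.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\ell$ from Lemma~\ref{lem:bulk}, noting that $\ell\to\infty$ with $|G|$. Set $\eta_0=2^{-\ell}$ and $\eta_r=\eta_{r-1}^{3/2}$. Let $M$ be the least positive integer with $\eta_M<1/(2d_\rho)$. As $2d_\rho\le|G|$, this inequality holds as soon as $(3/2)^M\ell>\log_2|G|$, and so $M=O(\log(t/\eps))$. Put $\lambda=\sqrt{2t/M}$, and for $0\le r\le M$ and $0\le j\le t$ define
\[
\nu_{r,j}=\nu_{T_j}\bigl(4\sqrt t+r\lambda+2j/\lambda\bigr)\,.
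\]
Let $\mathcal{E}_r$ be the event that $\nu_{r,j}\le\eta_r$ for all $j\le t$. Lemma~\ref{lem:bulk} shows that $\Pr[\mathcal{E}_0]=1-o(1)$.

Let $r\ge1$. We have $\nu_{r,0}=0$. Lemma~\ref{lem:step}, applied to $X=T_j$ and $Y=Y_{j+1}$, provides nonnegative random variables $V_{r,j}$ with
\[
\nu_{r,j+1}\le\nu_{r,j}+V_{r,j}\qquad\text{and}\qquad
\Exp[V_{r,j}\mid g_1,\ldots,g_j]\le2\lambda^2\nu_{r-1,j}^2\,.
\]
If $\mathcal{E}_{r-1}$ holds and $\mathcal{E}_r$ fails, then
\[
\sum_{j=0}^{t-1}V_{r,j}\,\mathbf{1}[\nu_{r-1,j}\le\eta_{r-1}]>\eta_r\,.
\]
The $j$th indicator is determined by $g_1,\ldots,g_j$, so this sum has expectation at most $2t\lambda^2\eta_{r-1}^2$. By Markov's inequality, $\Pr[\mathcal{E}_{r-1}\setminus\mathcal{E}_r]\le2t\lambda^2\eta_{r-1}^{1/2}\le2t\lambda^2\,2^{-\ell/2}$. Summing over $r$,
\[
\Pr[\mathcal{E}_M]\ge\Pr[\mathcal{E}_0]-4t^2\,2^{-\ell/2}=1-o(1)\,.
\]
On $\mathcal{E}_M$ we have $\nu_{M,t}<1/(2d_\rho)$, and hence $\nu_{M,t}=0$. That is,
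\[
\opnorm{\sum_{i=1}^t\rho(g_i)}\le4\sqrt t+M\lambda+\frac{2t}{\lambda}=4\sqrt t+2\sqrt{2Mt}=O\Bigl(\sqrt{t\log(t/\eps)}\Bigr)\,.
\]
Dividing by $t$ gives the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR94} N. Alon and Y. Roichman. Random Cayley graphs and expanders. \emph{Random Structures \& Algorithms}, 5:271--284, 1994.

\bibitem{ABKU99} Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal. Balanced allocations. \emph{SIAM J. Comput.}, 29:180--200, 1999.

\bibitem{BG08} J. Bourgain and A. Gamburd. Uniform expansion bounds for Cayley graphs of $\SL_2(\F_p)$. \emph{Ann. of Math.}, 167:625--642, 2008.

\bibitem{BGGT15} E. Breuillard, B. Green, R. Guralnick, and T. Tao. Expansion in finite simple groups of Lie type. \emph{J. Eur. Math. Soc.}, 17:1367--1434, 2015.

\bibitem{GHSSV09} A. Gamburd, S. Hoory, M. Shahshahani, A. Shalev, and B. Vir\'ag. On the girth of random Cayley graphs. \emph{Random Structures \& Algorithms}, 35:100--117, 2009. arXiv:0707.1833.

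\bibitem{Glu93} D. Gluck. Character value estimates for non-semisimple elements. \emph{J. Algebra}, 155:221--237, 1993.

\bibitem{Glu95} D. Gluck. Sharper character value estimates for groups of Lie type. \emph{J. Algebra}, 174:229--266, 1995.

\bibitem{Gow08} W. T. Gowers. Quasirandom groups. \emph{Combin. Probab. Comput.}, 17:363--387, 2008.

\bibitem{Jof74} A. Joffe. On a set of almost deterministic $k$-independent random variables. \emph{Ann. Probab.}, 2:161--162, 1974.

\bibitem{LMR15} S. Lovett, C. Moore, and A. Russell. Group representations that resist random sampling. \emph{Random Structures \& Algorithms}, 47:605--614, 2015. arXiv:1405.3636.

\bibitem{MR10} C. Moore and A. Russell. Regarding a representation-theoretic conjecture of Wigderson. arXiv:1009.4136, 2010.

\bibitem{Sab26} L. Sabatini. Cayley graphs of quasirandom groups. arXiv:2606.03801, 2026.

\bibitem{Zhao17} Y. Zhao. Group representations that resist worst-case sampling. arXiv:1705.04675, 2017.

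\end{thebibliography}

\end{document}
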